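# COMPONENTWISE BACKWARD ERROR AT THE COST OF THE CHEBYSHEV METHOD FOR GENERAL SPARSE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be a real nonsingular $n\times n$ matrix with $m$ nonzero entries, and let $\kappa$ be the product of given upper bounds on $\|A\|$ and $\|A^{-1}\|$. We prove that, for every $g$, a randomized iteration finds a vector $y$ with $(A+E)y+g=0$ and $|E_{ij}|\le\varepsilon|A_{ij}|$ in an expected number $m\kappa\log^{O(1)}(n\kappa/\varepsilon)$ of operations. Up to logarithmic factors, this is what the Chebyshev method on the normal equations spends for a small error in norm. Nothing is assumed about symmetry, signs, or the sizes of the components of the solution. The iteration also finds every component of the solution to small relative error, at a cost polylogarithmic in a given bound on the componentwise condition number. Rounding errors are included. The backward error result uses $O(\log^2 n\,\log(n\kappa/\varepsilon))$ additional mantissa bits and an unrestricted exponent range.

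## 1. INTRODUCTION

A computed solution $y$ of $Ax+g=0$ is as good as the data deserve if

$$(1.1)\quad (A+E)y+g=0,\qquad |E|\le\varepsilon|A|,$$

where $\varepsilon$ is the relative uncertainty of the entries. Absolute values and inequalities are taken entry by entry, and $\|\cdot\|$ denotes the spectral norm. For a sparse matrix, (1.1) says much more than $\|E\|\le\varepsilon\|A\|$. Zero entries remain zero, and every equation is satisfied relative to the size of its own terms.

Woźniakowski (1975) asked how iterations for large sparse systems compare in accuracy with direct methods. He proved the numerical stability of the Chebyshev method, observed that its backward error can be large even in norm, and concluded in favor of direct methods. Refinement repairs the normwise defect if $A$ is not too ill-conditioned (Jankowski and Woźniakowski (1977)). For Gaussian elimination, refinement also gives a small componentwise backward error under assumptions on conditioning and scaling (Skeel (1980); see Arioli, Demmel and Duff (1989) for sparse matrices).

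For iterations there is an obstacle to (1.1) even in exact arithmetic. Let $A=\operatorname{tridiag}(-1,4,-1)$, whose condition number is below 3, and let $g=-e_1$. A vector built from $g$ with fewer than $n-1$ products by $A$ has last component zero. The equation following its last nonzero component then forces $\varepsilon\ge1$. The components of the solution range over a number of binary orders of magnitude proportional to $n$, and all of them matter.

In this paper we show that (1.1) can nevertheless be attained for every real nonsingular matrix in an expected number

$$(1.2)\quad m\,\kappa\,\log^{O(1)}(n\kappa/\varepsilon)$$

of operations. Here $m$ is the number of nonzero entries, and $\kappa$ is the product of given upper bounds on $\|A\|$ and $\|A^{-1}\|$.

The closest earlier results concern diagonally dominant M-matrices with nonnegative right-hand sides. Ghadiri, Nguyen and Yang (2025) find the components in decreasing order of size by repeated normwise solves. Farfan, Ghadiri and Yang (2025) localize these solves with a cover derived from the entries of the inverse. For symmetric matrices of this class with polynomially bounded integer entries, they obtain the cost $m\,2^{O(\sqrt{\log n})}$. We use both ideas. Their analysis, however, rests on positivity, on a symmetric distance, and on the good conditioning of principal submatrices. A general matrix has none of these properties. Dereziński, Nakatsukasa and Rebrova (2026) treat general matrices without dependence on $\kappa$, but for the normwise backward error. For (1.1) and general sparse matrices we know of no earlier nearly linear bound, even for bounded $\kappa$.

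Section 2 fixes the notation and gives the rounding error estimate we need for the Chebyshev method.

Section 3 contains the main new step. Certain blocks of the inverse can be applied at a cost proportional to their own size. The block is surrounded by a layer in which equations and unknowns are damped by powers of two. This gives a least squares problem whose condition number is still $O(\kappa)$.

In Section 4 we use these local solves to bring the matrix to an approximate block triangular form with overlapping blocks. Section 5 analyzes substitution in this form.

In Section 6 we define the iteration and prove that it computes every component with small relative error, provided a bound on the componentwise condition number is known.

Section 7 removes this proviso by a random perturbation and proves (1.2).

The result concerns complexity. The power of the logarithm is large, the algorithm reads the entries of $A$, and it uses longer mantissas than the data. We make no claim of practical efficiency.

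## 2. NOTATION AND THE PERTURBED CHEBYSHEV METHOD

We use binary floating point arithmetic with relative precision $\zeta$, without overflow or underflow. Arithmetic operations, square roots, comparisons, index operations and the drawing of a random integer of word length each count as one operation. Let $n\ge2$. After scaling the system by a power of two and replacing $\kappa$ by $8\kappa$, we may assume

$$(2.1)\quad \|A\|\le 1/2,\qquad \|A^{-1}\|\le\kappa/2 .$$

In Sections 2 to 6 we consider a system $Mx=h$ with $m$ nonzero entries, where

$$(2.2)\quad \|M\|\le1,\qquad G=M^{-1},\qquad \|G\|\le\kappa .$$

Later $M$ will be $A$ or a perturbation of $A$. We suppose that a power of two $K$ is given such that

$$(2.3)\quad K\ge\max(K_0,\,2^{10}n^2\kappa),\qquad |G|\,|M|\,|x|\le K|x| ,$$

where $K_0$ is a sufficiently large absolute constant. The symbol $\tilde O$ hides a fixed power of $\log K$.

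Let $V$ be the disjoint union of the $n$ row indices and the $n$ column indices of $M$. Its elements are called vertices. We extend vectors and matrices by zeros so that they are indexed by $V$. Thus $h$ lives on rows, $x$ lives on columns, $M$ maps columns to rows, and $G$ maps rows to columns. Put

$$H=M+G,\qquad \omega=|x|+|M|\,|x| .$$

The number $\omega_v$ is the size of the unknown or equation $v$. It is not known to the algorithm. By (2.2) and (2.3),

$$(2.4)\quad |H|\,\omega\le K\omega,\qquad \|H\|_\infty\le K .$$

We call $u\to v$ a *$\theta$-arc* if $|H_{vu}|\ge\theta$. Along such an arc $\omega_v\ge(\theta/K)\,\omega_u$.

For $S\subset V$ let $\Pi_S$ be the coordinate projector, and write $F_S=\Pi_SF\Pi_S$ for a matrix $F$. The *volume* of a vertex is the number of nonzero entries in its row or column of $M$, and $\operatorname{vol}S$ is the sum of these numbers over $S$. In particular $\operatorname{vol}V=2m$.

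**Lemma 2.1**

Let $N$ have at most $n$ rows, full column rank, and singular values in $[1/(18\kappa),9]$. Let $\theta\le K^{-3}$ and $\zeta\le\theta^2$. Then $O(\kappa\log(1/\theta))$ steps of the Chebyshev method for $N^TNz=N^Tr$ give a computed vector $z$ with

$$\|z-N^+r\|\le\tfrac12K^4\theta\,\|r\|_\infty .$$

**Proof**

Start from $z_0=0$ and use the interval $[\lambda,81]$, where $\lambda$ is the largest power of two not exceeding $(18\kappa)^{-2}$. Each step uses one product by $N$ and one by $N^T$. Let $f$ be the decreasing affine map of the interval onto $[-1,1]$. Let $\mathsf T_k,\mathsf U_k$ be the Chebyshev polynomials of the two kinds, and put $t_k=\mathsf T_k(f(0))$ and $F=f(N^TN)$.

If $\xi_k$ is the rounding error committed in forming $z_{k+1}$, then $u_k=t_k(z_k-N^+r)$ satisfies

$$u_1=Fu_0+t_1\xi_0,\qquad u_{k+1}=2Fu_k-u_{k-1}+t_{k+1}\xi_k .$$

Hence $u_k=\mathsf T_k(F)u_0+\sum_{i<k}t_{i+1}\mathsf U_{k-1-i}(F)\xi_i$. Since $t_k$ increases and $\|\mathsf U_j(F)\|\le j+1$,

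$$\|z_k-N^+r\|\le\|N^+r\|/t_k+k^2\max_{i<k}\|\xi_i\| .$$

By Theorem 4.1 of Woźniakowski (1975), the coefficients of the recurrence can be computed with relative errors $O(\zeta)$, uniformly in $k$ and in the interval. Therefore $\|\xi_i\|=O(n^2\zeta)(\|z_i\|+\|z_{i-1}\|+\|r\|)$.

Choose $k=O(\kappa\log(1/\theta))$ with $t_k\ge1/\theta$. Then $k^2n^2\zeta=O(n^2\kappa^2\theta)=O(1/K)$, and induction gives $\|z_i\|=O(\kappa\|r\|)$. The final error is $O(n^{5/2}\kappa^3\theta)\|r\|_\infty$, which suffices by (2.3). ■

## 3. LOCAL CHEBYSHEV METHOD

A block of $G$ cannot in general be applied by inverting a block of $M$. For example, the identity plus twice a cyclic shift has condition number at most 3. Its principal submatrix on $k<n$ consecutive indices has an inverse of norm at least $2^{k-1}$. We therefore attach to a set of vertices two labels that describe the two sides of its boundary.

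A *window* of width $R$ and tolerance $\theta$ is a set $S\subset V$ with known labels $a,b:S\to\{0,\dots,R\}$ satisfying the following conditions.

(W1) If $u\to v$ is a $\theta$-arc and $u,v\in S$, then $a(v)\le a(u)+1$ and $b(u)\le b(v)+1$.

(W2) If $u,w\in S$, $a(u)\le R-2$ and $b(w)\le R-2$, then every path of at most three $\theta$-arcs from $u$ to $w$ lies in $S$.

The set $V$ with $a=b=0$ is a window of any width and tolerance. We write

$$S(t)=\{v\in S:\ a(v)\le t,\ b(v)\le t\}.$$

**Lemma 3.1**

Let $S$ be a window as above, and let $R'\le R$ and $\sigma\ge\theta$. Let $a'\ge a$ and $b'\ge b$ be integer functions on $S$ satisfying (W1) for $\sigma$-arcs. Then $\{a'\le R',\,b'\le R'\}$, with labels $a',b'$, is a window of width $R'$ and tolerance $\sigma$. In particular, so is $S(R')$.

**Proof**

Only (W2) needs checking. A path of at most three $\sigma$-arcs from $u$ to $w$ with $a'(u),b'(w)\le R'-2$ lies in $S$. Each interior vertex $v$ has $a'(v)\le a'(u)+2\le R'$ and $b'(v)\le b'(w)+2\le R'$. ■

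**Theorem 3.1**

Let $S$ be a window of width $R$ and tolerance $\theta\le K^{-3}$, where $\theta$ is a power of two. Let $P$ be an integer with $\log_2(1/\theta)\le P\le R$, let $U=S(R-P)$, and let $\zeta\le\theta^2$. For any $r$ supported on $U$, the vectors $H_Ur$ and $H_U^Tr$ can be computed with error at most $K^4\theta\|r\|_\infty$ in every component, using $\tilde O(\kappa\log(1/\theta)\operatorname{vol}S)$ operations.

The exponential weights in the proof are in the spirit of Combes and Thomas (1973), and their purpose resembles that of the absorbing layers of Bérenger (1994). Our weights are controlled in only one direction along an arc, so the weighted matrix is not a small perturbation of $M$.

**Proof**

Passing from $M$ to $M^T$ reverses all arcs and exchanges the roles of $a$ and $b$. It is therefore enough to treat $H_U$. The product $M_Ur$ is computed directly. It remains to compute $G_Ur$ for $r$ supported on the rows of $U$.

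Define $p$ by $2^{-p}=\theta K^2$, so that $3\le p\le P$. For $v\in S$ put

$$\beta(v)=\max(0,\,b(v)-R+p),\qquad D=\operatorname{diag}(2^{-\beta(v)}).$$

Then $0\le\beta\le p$, and $D$ is the identity on $U$. Let $C$ be the set of columns in $S(R-2)$. Let $N$ be the submatrix of $DM_SD^{-1}$ formed by all rows in $S$ and the columns in $C$. We shall show that $N$ is well-conditioned and that $N^+r$ nearly agrees with $Gr$ on $U$.

*Step 1. Norms after scaling.* Let $(F,\nu)$ be $(M_S,1)$ or $(G_S,\kappa)$. Write $F=F'+F''$, where $F'$ keeps the entries of modulus at least $\theta$. Then

$$\|F'\|\le\nu+n\theta\le2\nu,\qquad \|DF''D^{-1}\|\le n\theta2^p\le1 .$$

Let $\ell=\log_2K$. If $F'_{vu}\ne0$, then $\beta(u)-\beta(v)\le1$ by (W1). Conjugation by $D^\ell$ thus enlarges no entry of $F'$ by more than a factor $K$. Using the Frobenius norm,

$$\|D^\ell F'D^{-\ell}\|\le K\sqrt n\,\nu\le2\nu K^2 .$$

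The function $s\mapsto D^sF'D^{-s}$ is analytic, and its norm depends only on $\operatorname{Re}s$. Hadamard's three lines theorem on $0\le\operatorname{Re}s\le\ell$ gives $\|DF'D^{-1}\|\le2\nu(K^2)^{1/\ell}=8\nu$. Hence

$$(3.1)\quad \|DM_SD^{-1}\|\le9,\qquad \|DG_SD^{-1}\|\le9\kappa .$$

*Step 2. The smallest singular value.* Let $N'$ be the submatrix of $DG_SD^{-1}$ that maps the rows in $S$ to $C$. From $GM=I$ we obtain

$$N'N=I-DXD^{-1},\qquad X_{jj'}=\sum_{i\notin S}G_{ji}M_{ij'}\quad(j,j'\in C).$$

By (W2), one factor of each term has modulus below $\theta$. Thus $\|DXD^{-1}\|\le n^2\kappa\theta2^p\le1/2$. Together with (3.1), this shows that $N$ has full column rank and singular values in $[1/(18\kappa),9]$.

*Step 3. Consistency.* Let $z^*=D\Pi_CGr$. Since $Dr=r$, for every row $i\in S$ we have

$$(r-Nz^*)_i=2^{-\beta(i)}\sum_{j\notin C}\ \sum_{i'\in U}M_{ij}G_{ji'}r_{i'} .$$

Suppose that $b(i)\le R-3$. If $i'\to j\to i$ were a path of $\theta$-arcs, then $a(i')\le R-3$, (W2) and (W1) would place $j$ in $C$. So each term has a matrix factor of modulus below $\theta$, and the component is at most $n^2\kappa\theta\|r\|_\infty$. If instead $b(i)\ge R-2$, then $2^{-\beta(i)}\le4\theta K^2$.

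In both cases the component is at most $4\theta K^2n^2\kappa\|r\|_\infty$. Therefore

$$\|N^+r-z^*\|\le72\,\theta K^2n^{5/2}\kappa^2\|r\|_\infty\le\tfrac12K^4\theta\|r\|_\infty .$$

On $U$ the vector $z^*$ equals $Gr$. The matrix $N$ is formed without rounding and has at most $\operatorname{vol}S$ nonzero entries. Lemma 2.1 completes the proof. ■

## 4. ALGORITHM OF DECOMPOSITION

We now construct a binary tree of windows such that $\omega$ varies only moderately on each leaf. The construction does not use $h$. The classification of vertices by the sizes of their balls follows the directed decomposition of Bernstein, Nanongkai and Wulff-Nilsen (2022). Overlapping directed cuts appear in the path covers of Haeupler, Jiang and Saranurak (2025). Here the arcs of $G$ cannot be listed, and we see them only through Theorem 3.1.

Put

$$J=\lceil\log_2 2n\rceil,\qquad Q=2\lceil\log_{8/7}2m\rceil+2,\qquad \theta_d=K^{-(Q+5)(Q+12-d)},$$

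$$P=\log_2(1/\theta_0),\qquad R_d=(P+2)(Q+1)-dP,\qquad \Delta=(2R_0+1)Q,\qquad T=(J+1)\Delta ,$$

for $0\le d\le Q+1$. Note that $J+2\le Q$, that $R_d\ge2Q+2$, and that $Q,P,R_d,T$ are all $\tilde O(1)$. From now on we assume

$$(4.1)\quad \zeta\le\theta_0^2 ,$$

which requires $O(\log^2n\,\log K)$ mantissa bits.

A node at depth $d$ is a window $S$ of width $R_d$ and tolerance $\theta_d$. The root is $V$ with zero labels. At each node Theorem 3.1 applies on $U=S(R_{d+1})$. By Lemma 3.1, $U$ is a window of width $R_{d+1}$ and tolerance $\theta_{d+1}$.

**Cuts.** Let $\varphi$ be an integer function on $U$ such that

$$(4.2)\quad \varphi(v)\le\varphi(u)+1\quad\text{for every }\theta_{d+1}\text{-arc }u\to v\text{ in }U .$$

The cut at an integer $\rho$ produces the two children

$$S_1=\{v\in U:\varphi(v)\ge\rho-R_{d+1}\}\quad\text{with labels }\ a,\ \max(b,\rho-\varphi),$$

$$S_2=\{v\in U:\varphi(v)\le\rho+R_{d+1}\}\quad\text{with labels }\ \max(a,\varphi-\rho),\ b .$$

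By Lemma 3.1 they are windows of the required width and tolerance.

**Searches.** Put $\sigma_k=\theta_{d+1}K^{-k}$. For $X\subset U$, let $B_k(X,t)$ be the set reached from $X$ by paths of at most $t$ $\sigma_k$-arcs in $U$. For $0\le k\le J+2$, a *forward search of index $k$* from $X$ starts with $Y_0=X$ and forms $Y_1,\dots,Y_T$ as follows. Apply $H_U$ to $O(\log K)$ independent vectors of random signs supported on $Y_t$. Obtain $Y_{t+1}$ by adding to $Y_t$ every vertex at which some computed value has modulus at least $\sigma_k/2$. The result of the search is the function $\varphi(v)=\min\{t:v\in Y_t\}$, with $\varphi=T+1$ outside $Y_T$.

The computed values have errors at most $K^4\theta_d\le\sigma_k/4$. An added vertex therefore has an incoming entry from $Y_t$ of modulus at least $\sigma_k/(4n)\ge\sigma_{k+1}$. Conversely, suppose there is a $\sigma_k$-arc from $u\in Y_t$ to $v$. Whatever the other signs are, one of the two signs at $u$ makes the exact value at $v$ at least $\sigma_k$ in modulus. So each trial adds $v$ with probability at least $1/2$. Unless some such vertex is missed in all its trials, the result satisfies (4.2) and

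$$(4.3)\quad B_k(X,t)\subset\{\varphi\le t\}\subset B_{k+1}(X,t),\qquad 0\le t\le T .$$

A *backward search* uses $H_U^T$. Its result $\psi$ satisfies (4.3) for the reversed arcs, and $-\psi$ satisfies (4.2).

To *cut along $\varphi$ beyond $t$*, divide the integers in $(t,t+\Delta]$ into $Q$ consecutive bands of length $2R_0+1$. Choose the band whose preimage in $U$ has least volume, and cut at its center. For a backward result $\psi$, choose the band in the same way and cut with $-\psi$ at minus its center. In either case the *near* child contains only search values at most $t+\Delta$, the *far* child contains only values greater than $t$, and

$$(4.4)\quad \operatorname{vol}S_1+\operatorname{vol}S_2\le(1+1/Q)\operatorname{vol}U .$$

**Algorithm 4.1**

Process the root as follows. Fractions refer to $\operatorname{vol}U$.

1. If $U$ is empty, declare the node a trivial leaf and stop.

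2. Sample $O(\log K)$ vertices of $U$ independently, with probabilities proportional to volume. Run a backward search of index $J+1$ from each. Call $v$ *out-light* if fewer than $3/16$ of the results are at most $J\Delta$ at $v$. Define *in-light* vertices in the same way using forward searches.

3. Suppose the set $X_0$ of out-light vertices has volume fraction at least $1/4$. Let $\varphi_0$ be the result of a forward search of index 0 from $X_0$. For $k=0,1,\dots$ proceed as follows.
   - If $\{\varphi_k\le(k+1)\Delta\}$ has fraction at most $1/2$, cut along $\varphi_k$ beyond $k\Delta$, process both children, and stop.
   - Otherwise split $X_k$ into two parts of nearly equal cardinality, and run a forward search of index $k+1$ from each. Let $X_{k+1},\varphi_{k+1}$ be the part and result for which $\{\varphi_{k+1}\le(k+1)\Delta\}$ has the larger volume.

4. Otherwise, if the in-light vertices have fraction at least $1/4$, perform step 3 with these vertices and backward searches.

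5. Otherwise choose a vertex $c$ that is light in neither sense. Run searches of index $J+2$ from $c$, with forward result $\varphi$ and backward result $\psi$. Cut along $\varphi$ beyond $J\Delta$. Cut the near child along the restriction of $\psi$ beyond $J\Delta$. Declare the near child of this second cut a leaf, and process the two far children.

**Theorem 4.1**

With probability at least $7/8$, Algorithm 4.1 ends after $\tilde O(m\kappa)$ operations with a tree of windows such that:

(i) the depth is at most $Q$, and every cut satisfies (4.2);

(ii) the windows at each depth have total volume at most $6m$;

(iii) $\omega_u\le\theta_0^{-2T}\omega_v$ whenever $u$ and $v$ lie in the same nontrivial leaf.

**Proof**

Suppose first that all searches satisfy (4.2) and (4.3), or their reversed forms. Suppose also that in step 2 the sample frequencies of all sets $B_{J+1}(\{v\},J\Delta)$ and $B_{J+2}(\{v\},J\Delta)$, and of their reversed versions, differ from their volume fractions by less than $1/16$. By (4.3),

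$$(4.5)\quad \begin{aligned}&\operatorname{vol}B_{J+1}(\{v\},J\Delta)<\tfrac14\operatorname{vol}U&&\text{if }v\text{ is out-light},\\&\operatorname{vol}B_{J+2}(\{v\},J\Delta)\ge\tfrac18\operatorname{vol}U&&\text{otherwise}.\end{aligned}$$

The reversed statements hold for in-light vertices.

In step 3 the set $\{\varphi_k\le k\Delta\}$ always has fraction at least $1/4$. This is clear for $k=0$. If the step does not stop at $k$, then $B_{k+1}(X_k,(k+1)\Delta)$ has fraction greater than $1/2$. This ball is the union of the corresponding balls of the two parts, so (4.3) gives the claim for $k+1$.

If $k=J$ were reached, $X_J$ would be a single out-light vertex, contrary to (4.3) and (4.5). So step 3 stops earlier. Its near child has fraction at most $1/2$, and its far child has fraction at most $3/4$. Step 4 is symmetric.

In step 5 each far child has fraction at most $7/8$, by (4.5). Thus the volume drops by a factor of at least $8/7$ from one processed node to the next, and these are at most two levels apart. This proves (i). Then (4.4) and $(1+1/Q)^Q<3$ give (ii).

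Every vertex of a leaf created in step 5 can reach $c$, and can be reached from $c$, by at most $T$ $\sigma_{J+3}$-arcs. Since $\sigma_{J+3}/K\ge\theta_0$, (2.4) gives (iii).

A processed node uses Theorem 3.1 only $\tilde O(1)$ times, so (i) and (ii) give the cost.

It remains to justify the initial suppositions. Up to the first failure, at most $K^{O(1)}$ random events are relevant, and each uses fresh random choices. By the discussion of searches and Hoeffding's inequality, $O(\log K)$ trials or samples make each failure probability smaller than any prescribed fixed power of $1/K$. A union bound completes the proof. ■

Until the proof of Corollary 6.1 we assume that the tree has these properties.

## 5. PERTURBED BLOCK SUBSTITUTION

The *core* of a node $S$ at depth $d$ is $Z=S(2d)$. It is contained in $U$. The core of the root is $V$, and that of a trivial leaf is empty. The following lemma replaces the formula for the inverse of a block triangular matrix.

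**Lemma 5.1**

Let a node at depth $d$ be cut by $\varphi$ at $\rho$. Let $Z,Z_1,Z_2$ be the cores of the node and its children, and let $\chi$ be the projector onto $\{v\in U:\varphi(v)>\rho\}$. For $r$ supported on the rows of $Z$, put $z_1=\chi G_{Z_1}r$. Then

$$(5.1)\quad \big\|G_Zr-\Pi_Z\big(z_1+G_{Z_2}(r-Mz_1)\big)\big\|_\infty\le K^2\theta_{d+1}\|r\|_\infty .$$

**Proof**

Write $t=2d$ and $\sigma=\theta_{d+1}$, and assume $\|r\|_\infty=1$. An arc means a $\sigma$-arc. We have

$$Z=U(t),\quad Z_1=U(t+2)\cap\{\varphi\ge\rho-t-2\},\quad Z_2=U(t+2)\cap\{\varphi\le\rho+t+2\}.$$

Let $e=Gr-z_1$, so that $r-Mz_1=Me$. Each $e_j$ is a partial sum of $\sum_{i'\in Z}G_{ji'}r_{i'}$. Hence $|e_j|\le n\kappa$ always. Moreover $|e_j|\le n\sigma$ in each of the following cases.

(a) There is no arc from $Z$ to $j$.

(b) $j\in U(t+2)$ and $\varphi(j)>\rho$.

Indeed, in case (b) only rows $i'\in Z\setminus Z_1$ occur in the sum, and (4.2) forbids an arc from such a row to $j$.

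Consider a column $j'\in Z$. If $j'\notin Z_2$, the error in (5.1) at $j'$ is $e_{j'}$, and (b) applies. If $j'\in Z_2$, the error is

$$\sum_{i\notin Z_2}\sum_jG_{j'i}M_{ij}e_j .$$

We claim that each term is at most $n\kappa^2\sigma$ in modulus. This is clear if $j\to i$ or $i\to j'$ is not an arc, or if (a) holds. Otherwise there is a path $i'\to j\to i\to j'$ with both ends in $U(t)$. Since $t\le R_{d+1}-2$, conditions (W2) and (W1) give $i,j\in U(t+2)$. Now $i\notin Z_2$ implies $\varphi(i)>\rho+t+2$. By (4.2), $\varphi(j)>\rho$, so (b) holds and the claim follows.

The sum is at most $n^3\kappa^2\sigma\le K^2\sigma$. ■

We apply (5.1) recursively, but only to vertices whose size is close to a number $\tau>0$. Put

$$W_v=\omega_v+\tau,\qquad \mu_v=\min(\omega_v,\tau).$$

By (2.4),

$$(5.2)\quad |H|W\le KW,\qquad |H|\mu\le K\mu .$$

Suppose that we can evaluate the components of a vector $\hat W$ with

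$$(5.3)\quad W\le\hat W\le K^3W .$$

Such a vector is supplied in Section 6. Define

$$\delta_d=K^{-7-8d},\qquad \gamma_d=K^3\delta_{d+1},\qquad L_d=K^{3d+1}.$$

The choice of $\theta_d$ and (4.1) ensure that

$$(5.4)\quad K^6L_d\max(\theta_{d+1},\zeta)\le\delta_{d+1},\qquad 0\le d\le Q .$$

To *clean* a vector $z$ at depth $d$ means to set to zero every component with $|z_v|\le\gamma_d\hat W_v$.

**Algorithm 5.1**

The procedure $\mathrm{SUB}(S,r)$ takes a node at depth $d$ and a sparse vector supported on the rows of its core $Z$.

1. Clean $r$. If $r=0$, return 0.

2. If $S$ is a leaf, compute an approximation $z$ of $G_Zr$ by Theorem 3.1, restricting the result to $Z$. Otherwise compute

$$z_1:=\chi\,\mathrm{SUB}(S_1,\Pi_{Z_1}r),\qquad z_2:=\mathrm{SUB}(S_2,\Pi_{Z_2}(r-Mz_1)),\qquad z:=\Pi_Z(z_1+z_2).$$

3. Clean $z$ and return it.

Call a vertex *active* if $\theta_0\le\omega_v/\tau\le1/\theta_0$.

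**Theorem 5.1**

Assume (5.3). If $|r|\le L\mu$ with $L\le L_d$, then the computed result $z$ of $\mathrm{SUB}(S,r)$ satisfies

$$(5.5)\quad |z-G_Zr|\le\delta_dW,\qquad |z|\le2KL\mu .$$

Every component that survives a cleaning, in this call or its descendants, belongs to an active vertex.

**Proof**

We use induction from the leaves. Let $r'$ be the cleaned input. Then $|r'|\le L\mu$, and by (5.2) and (5.3),

$$(5.6)\quad |G_Z(r-r')|\le K^4\gamma_dW .$$

This settles the case $r'=0$. Otherwise let $z'$ be the result of step 2. We claim that

$$(5.7)\quad |z'-G_Zr'|\le\tfrac12\gamma_dW .$$

At a leaf the error is at most $K^4\theta_dL\tau$, and (5.7) follows from (5.4).

At an internal node, induction gives $|z_1|\le2KL\mu$. The computed input of the second call is then at most $2(1+2K^2)L\mu\le K^3L\mu$. Since $K^3L\le L_{d+1}$, induction applies to that call too. There are four contributions to the error.

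- The error in $z_1$ changes the expression in (5.1) by at most $(1+K^2)\delta_{d+1}W$, by (5.2).
- The second call has error at most $\delta_{d+1}W$ relative to its actual input.
- Lemma 5.1 contributes at most $K^2\theta_{d+1}L\tau$ in each component.
- Rounding in $r'-Mz_1$, after multiplication by $G_{Z_2}$, and rounding in $z_1+z_2$ together contribute at most $K^6\zeta L\tau$ in each component.

By (5.4) the total is at most $(K^2+4)\delta_{d+1}W$, which proves (5.7).

A component of $z'$ that survives step 3 exceeds twice its error in (5.7). Thus $|z|\le2|G_Zr'|\le2KL\mu$. Cleaning changes $z'$ by at most $K^3\gamma_dW$. Together with (5.6) and (5.7), this gives $|z-G_Zr|\le2K^4\gamma_dW\le\delta_dW$.

Finally, a surviving component of the input or the output satisfies

$$\gamma_d\max(\omega_v,\tau)<2KL_d\min(\omega_v,\tau).$$

Since $2KL_d/\gamma_d=2K^{11d+14}\le1/\theta_0$, the vertex is active. ■

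The errors grow by a power of $K$ for each level of the tree. They do not grow in this way for each block of the substitution, which is why mantissas of polylogarithmic length suffice.

## 6. COMPONENTWISE ACCURACY OF THE ITERATION

The outer iteration is a refinement with a recursively updated residual. It maintains an estimate $\hat\omega$ of the sizes found so far. It discards a residual component as soon as that component is negligible for its own equation.

**Algorithm 6.1**

Construct the tree by Algorithm 4.1. Set $y:=0$, $r:=h$, $\hat\omega:=0$. While $r\ne0$, perform the following *phase*.

1. Set $\tau:=\|r\|_\infty$. Evaluate $\hat W_v:=K^2(\hat\omega_v+\tau)$ only when it is needed.

2. Compute $z:=\mathrm{SUB}(V,r)$, and set to zero all components with $|z_j|\le8\delta_0\tau$.

3. Set $y:=y+z$ and $r:=r-Mz$.

4. For each $j$ with $z_j\ne0$, set $\hat\omega_j:=\max(\hat\omega_j,|y_j|)$. Then set $\hat\omega_i:=\max(\hat\omega_i,|M_{ij}|\hat\omega_j)$ for all $i$ with $M_{ij}\ne0$.

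5. Set to zero every $r_i$ with $|r_i|\le K^{-3}\hat\omega_i$.

**Theorem 6.1**

Assume (2.2), (2.3) and (4.1), and suppose that the conclusions of Theorem 4.1 hold. Then Algorithm 6.1 ends after $\tilde O(m\kappa)$ operations, and the computed $y$ satisfies

$$(6.1)\quad |y-x|\le K^{-1}|x|,\qquad |h-My|\le K^{-2}|M|\,|x| .$$

**Proof**

Let $f=h-My-r$, evaluated exactly from the stored vectors. It collects all rounding errors of the updates and all discarded residuals. We show that initially and after every phase

$$(6.2)\quad |y|\le2\omega,\qquad \hat\omega\le3\omega,\qquad |f|\le K^{-2}\omega .$$

These relations hold initially. Also, at the start of every phase,

$$(6.3)\quad r_i=0\quad\text{or}\quad|r_i|>K^{-3}\hat\omega_i .$$

*One phase.* Assume (6.2) at the start of a phase. Put $e=Gr$ and $\tilde x=y+e=x-Gf$. By (2.3), $|\tilde x-x|\le K^{-1}|x|$.

For a column $j$ it follows that $\omega_j\le2\hat\omega_j+2K\tau$. Summing along a row gives $\omega_i\le3n\hat\omega_i+2nK\tau$. Hence

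$$(6.4)\quad W_v\le\tfrac12K^2(\hat\omega_v+\tau)\qquad\text{for all }v .$$

Together with $\hat\omega\le3\omega$, this proves (5.3) for the computed $\hat W$.

On the rows, $|r|\le|h|+|M||y|+|f|\le4\omega$, so $|r|\le4\mu$. Theorem 5.1 shows that $\mathrm{SUB}$ returns a vector within $\delta_0W$ of $e$. After step 2,

$$(6.5)\quad |z-e|\le9\delta_0W,\qquad |z|\le8K\omega .$$

We have $|e|\le|\tilde x|+|y|\le(3+K^{-1})\omega$. If $z_j$ survives step 2, then $8\delta_0\tau<|e_j|+\delta_0(\omega_j+\tau)$, which implies $\delta_0\tau<\omega_j/2$. Consequently

$$|y_j+z_j|\le|\tilde x_j|+\delta_0(\omega_j+\tau)\le1.6\,\omega_j .$$

The first two relations in (6.2) are thus preserved, with room for rounding.

The rounding error in the new residual is at most $K^3\zeta\omega$. The rounding error in $y$ changes $My$ by at most $2\zeta\omega$. Step 5 changes $r$ by at most $3K^{-3}\omega$. So one phase changes $f$ by at most $4K^{-3}\omega$.

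Since $r-Mz=M(e-z)$, relations (6.5), (5.2) and (6.4) show that the residual $r^+$ computed in step 3 satisfies

$$|r_i^+|\le10K\delta_0W_i\le\tfrac12K^{-3}(\hat\omega_i+\tau).$$

Here $\hat\omega$ has its value from the start of the phase, and step 4 can only increase it. If $r_i^+$ survives step 5, then $|r_i^+|>K^{-3}\hat\omega_i$. Hence $\hat\omega_i<\tau$ and $|r_i^+|\le K^{-3}\tau$. Thus $\tau$ decreases by a factor of at least $K^3$ in each phase.

*The number of phases.* Let $|r_i|=\tau$ at the start of a phase. From $|r|\le4\omega$, (6.3) and (6.4) we get

$$K^{-5}\omega_i\le\tau\le4\omega_i .$$

A given row can therefore attain the maximum in at most two phases. As long as (6.2) holds, at most $2n$ phases can occur, and after each of them $|f|\le8nK^{-3}\omega\le K^{-2}\omega$. This closes the induction. At termination $r=0$ and $y=\tilde x$, which gives (6.1).

*The cost.* Since $\tau$ decreases geometrically, each vertex is active in $O(P)$ phases. By Theorem 4.1(iii), each nontrivial leaf contains an active vertex in $O(TP)$ phases. Each node is called at most once per phase.

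A leaf performs a solve only if its cleaned input is nonzero, and then it contains an active vertex. By Theorem 3.1 and Theorem 4.1(i), (ii), all leaf solves together cost $\tilde O(m\kappa)$.

Consider a call at an internal node $S$ with nonzero cleaned input. Its work includes forming and cleaning the inputs of its children. Up to logarithmic factors for table access, this work is bounded by the total volume of the supports of its cleaned input and its children's outputs. These supports consist of active vertices of $S$. The total over all phases is thus $\tilde O(\operatorname{vol}S)$, and the sum over all nodes is $\tilde O(m)$.

Finally, keep the nonzero components of $r$ in a heap ordered by modulus. Only those with $|r_i|>\gamma_0\tau$ need be passed to the root, since cleaning removes the others. Those passed satisfy $\gamma_0\tau/4\le\omega_i\le K^5\tau$ and are active. Steps 3 to 5 touch only the columns in the support of $z$, which are active, and the rows meeting them. Their total cost is $\tilde O(m)$. ■

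**Corollary 6.1**

Let $A$ be real and nonsingular with $m$ nonzero entries, and let $\kappa$ be the product of given upper bounds on $\|A\|$ and $\|A^{-1}\|$. Let $\alpha=-A^{-1}g$, and suppose that a number $c\ge1$ is given with

$$|A^{-1}|\,|A|\,|\alpha|\le c\,|\alpha| .$$

For $0<\varepsilon<1$, a vector $y$ with $|y-\alpha|\le\varepsilon|\alpha|$ can be computed with probability at least $7/8$ in $m\kappa\log^{O(1)}(n\kappa c/\varepsilon)$ operations. The mantissas need $O(\log^2n\,\log(n\kappa c/\varepsilon))$ bits beyond those of the data.

**Proof**

Normalize as in (2.1). Take $M=A$, $h=-g$, and the least power of two $K\ge\max(K_0,2^{10}n^2\kappa,c,1/\varepsilon)$. Apply Theorems 4.1 and 6.1. Abandon the run if it exceeds the depth, index or operation bounds established there. ■

## 7. COMPONENTWISE BACKWARD ERROR

The number $c$ in Corollary 6.1 need not exist, because a component of $\alpha$ may vanish by cancellation. A small relative perturbation of the entries removes such cancellation. For Gaussian perturbations this phenomenon was established by Cheung and Cucker (2015). We prove the discrete, relative form that we need.

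**Lemma 7.1**

Assume (2.1). Let $0<\eta\le1/(n\kappa)$, and let $K\ge2^{10}nm^2/\eta$ be an integer. Put $M_{ij}=A_{ij}(1+\eta t_{ij})$, where the $t_{ij}$ are independent and uniform on $\{0,1/K,\dots,1-1/K\}$. Then (2.2) always holds. For each fixed $h$, the solution $x=Gh$ satisfies $|G||M||x|\le K|x|$ with probability at least $15/16$.

**Proof**

We have $\|M-A\|\le\eta\sqrt n\,\|A\|\le1/(2\kappa)$, which gives (2.2).

Let $\vartheta=m/K$. Fix a column $k$ and a position $(i,j)$ with $A_{ij}\ne0$. We estimate the probability that

$$(7.1)\quad |x_k|<\vartheta\,|G_{ki}|\,|M_{ij}|\,|x_j| .$$

Condition on all other entries, and write $M_{ij}=A_{ij}+s$. Use the superscript 0 for values at $s=0$, and put $q=G^0_{ji}$. Then $|sq|\le1/2$. The Sherman–Morrison formula gives

$$x_k=x_k^0-\frac{s\,G^0_{ki}x^0_j}{1+sq},\qquad G_{ki}=\frac{G^0_{ki}}{1+sq},\qquad x_j=\frac{x^0_j}{1+sq}.$$

If $G^0_{ki}x^0_j=0$, then (7.1) is impossible. Otherwise it implies

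$$\left|\frac{x_k^0}{G^0_{ki}x^0_j}-\frac{s}{1+sq}\right|<8\vartheta|A_{ij}| .$$

The derivative of $s/(1+sq)$ is at least $4/9$. So (7.1) confines $t_{ij}$ to an interval of length at most $36\vartheta/\eta$. Its probability is at most $36\vartheta/\eta+1/K\le37m/(K\eta)$.

There are $nm$ choices of $k$ and $(i,j)$. With probability at least $15/16$, none of them satisfies (7.1). Summing the reverse inequalities over the $m$ positions proves the lemma. ■

We can now prove the main result.

**Theorem 7.1**

Let $A$ be a real nonsingular $n\times n$ matrix with $m$ nonzero entries, and let $\kappa$ be the product of given upper bounds on $\|A\|$ and $\|A^{-1}\|$. Let $g$ be any real vector and let $0<\varepsilon<1$. Suppose that the data are floating point numbers with $t_0$ mantissa bits. There is a randomized algorithm whose output $y$ always satisfies

$$(A+E)y+g=0\quad\text{for some }E\text{ with }|E|\le\varepsilon|A| .$$

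Its expected number of operations is $m\kappa\log^{O(1)}(n\kappa/\varepsilon)$. It uses floating point arithmetic without overflow or underflow, with $t_0+O(\log^2n\,\log(n\kappa/\varepsilon))$ mantissa bits.

**Proof**

Normalize as in (2.1). Let $\eta$ be the largest power of two not exceeding $\min(\varepsilon/4,1/(n\kappa))$. Let $K$ be the least power of two with $K\ge\max(K_0,2^{10}nm^2/\eta)$. Then $K\ge2^{10}n^2\kappa$ and $\log K=O(\log(n\kappa/\varepsilon))$. The stated mantissa length suffices for (4.1) and for the exact representation of the matrix $M$ of Lemma 7.1.

Draw $M$ and run Algorithm 6.1 with $h=-g$. Abandon the run if it exceeds the depth, index or operation bounds of Theorems 4.1 and 6.1. With probability at least $3/4$, both Lemma 7.1 and the construction of the tree succeed. Then (6.1) holds. Since $|x|\le2|y|$ and $|M|\le2|A|$, we obtain

$$(7.2)\quad |Ay+g|\le(\eta+4K^{-2})|A||y|\le\frac\varepsilon3\,|A||y| .$$

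Accept $y$ if the computed quantities satisfy $|\mathrm{fl}(Ay+g)|\le\mathrm{fl}\big((\varepsilon/2)|A||y|\big)$, and otherwise repeat with new random choices. The rounding errors on the two sides are each at most $K\zeta(|A||y|+|g|)$, and $|g|\le|A||y|+|Ay+g|$. Since $K\zeta\le\varepsilon/100$, a vector satisfying (7.2) is accepted, and every accepted vector satisfies

$$|Ay+g|\le\varepsilon|A||y| .$$

The expected number of runs is at most $4/3$.

Following Oettli and Prager (1964), define

$$E_{ij}=-\frac{(Ay+g)_i}{(|A||y|)_i}\,|A_{ij}|\operatorname{sign}y_j ,$$

with a zero row whenever the denominator vanishes. Then $(A+E)y+g=0$ and $|E|\le\varepsilon|A|$. ■

For one class of nonsymmetric matrices the condition number disappears from the bound.

**Corollary 7.1**

Let $A$ be real with $m$ nonzero entries and unit diagonal, let $A+A^T$ be positive semidefinite, and let a bound $\Lambda\ge\|A\|$ be given. The matrix may be singular. For every $g$ and $0<\varepsilon<1$, relation (1.1) can be attained in an expected number $m(\Lambda/\varepsilon)\log^{O(1)}(n\Lambda/\varepsilon)$ of operations, in the arithmetic of Theorem 7.1 with $\kappa=O(\Lambda/\varepsilon)$.

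**Proof**

Let $s\in(\varepsilon/8,\varepsilon/4]$ be a power of two. Since $v^T(A+sI)v\ge s\|v\|^2$ for all $v$, we have $\|(A+sI)^{-1}\|\le1/s$. Apply Theorem 7.1 to $A+sI$ with tolerance $\varepsilon/4$. The total perturbation of $A$ is bounded by $sI+(\varepsilon/4)(|A|+sI)\le\varepsilon|A|$. ■

Relation (1.1) with $\varepsilon=\delta/(2\sqrt n\,\kappa)$ implies a normwise relative error of at most $\delta$, for $0<\delta<1$. A smaller power of $\kappa$ in Theorem 7.1 would therefore also improve the classical normwise bound. For methods that access the matrix only through products by $A$ and $A^T$, order $\kappa$ products are necessary in the worst case (Dereziński, Epperly and Meyer (2026)). That lower bound does not cover algorithms such as ours that read the entries.

We have not shown that a fixed multiple of $\log(n\kappa/\varepsilon)$ additional mantissa bits suffices. We also leave open whether, for general matrices, the factor $\kappa$ can be replaced by a power of $1/\varepsilon$, as it can for the normwise backward error.
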